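# Global Path Following on Lie Groups: Which Closed Curves Can Attract Every Trajectory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guiding vector fields steer a fully actuated robot to a curve and along it. For closed curves, known designs either leave out some initial conditions or add an internal state, and in Euclidean space this cannot be avoided. We show that it can be avoided in the pose space. Every smooth simple closed curve in $\mathrm{SE}(3)$ admits a smooth, static, nowhere-vanishing feedback under which every trajectory converges to the curve and traverses it. More generally, we determine exactly which such curves have this property in every connected Lie group other than $\mathbb T^2\times\mathbb R$, $\mathbb T^3$, $\mathbb T^3\times\mathbb R$ and $\mathbb T^4$. In dimension three the answer depends on the knot type. On $\mathrm{SO}(3)$ and $\mathrm{SE}(2)$, the curve must bound a disc or be isotopic to a circle of rotations. Global convergence on $\mathrm{SE}(3)$ is incompatible with Lyapunov stability. For the curves that pass our criterion in dimension at least four, we therefore also give a stable variant: the curve is exponentially stable and attracts almost every trajectory, and all other trajectories converge to an arbitrarily close copy of it.

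## I. Introduction

Omnidirectional vehicles and manipulator end-effectors are often required to repeat a closed motion in position and orientation, starting from an arbitrary pose. A guiding vector field addresses this task by assigning a velocity command to each configuration. It needs no clock and no memory. The natural requirement is that every integral curve of the field approach the target curve and then keep moving along it.

In Euclidean space, such fields have been built from implicit equations [2] and from the distance to a parametric curve [3]. Bartelt, Pimenta, Yao and Gonçalves [1] carried the second construction to matrix Lie groups. Their trajectories converge either to the curve or to a singular set, from which additional maneuvers are needed to escape. Later work speeds up the distance computation [4], smooths the nearest-point construction [5], and gives locally convergent fields on Riemannian manifolds [6].

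Some exceptional set is usually regarded as unavoidable. Yao, de Marina, Lin and Cao [7] proved that conventional fields cannot converge globally to a closed curve in $\mathbb R^n$, and recovered global convergence by adding a virtual coordinate. On a manifold, the basin of an asymptotically stable closed orbit has the homotopy type of a circle [8], [9], so it cannot be all of $\mathrm{SE}(3)$. This last argument uses Lyapunov stability, however, whereas the problems posed in [1] and [7] ask only for convergence and traversal. It does not decide whether the exceptional set can be empty.

This paper answers that question for smooth simple closed curves and fully actuated first-order systems. The contributions are as follows.

1. We give a necessary and sufficient condition for convergence from every initial state, valid on every connected Lie group apart from the four abelian groups listed in the abstract (Theorem III.9). Every such curve in $\mathrm{SE}(n)$, $n\ge3$, in $\mathrm{SO}(n)$, $n\ge4$, or in $\mathrm{SGal}(3)$ satisfies it.
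2. We find a knot-theoretic obstruction in dimension three. In particular, a periodic orbit that attracts every trajectory of a $C^1$ vector field on $\mathrm{SU}(2)=S^3$ is unknotted.
3. When the condition holds in dimension at least four, we make the curve exponentially stable and almost globally attractive, while all remaining trajectories follow an arbitrarily close copy of it (Theorem III.10).

Attractors that are not Lyapunov stable are studied in [10], and [11] uses an invariant knot to detect further invariant sets. Our construction draws on Takens' method of merging critical points [12] and on Asimov's replacement of two handles by a round handle [13]. Functions with few critical circles are studied in [14], and Wada [15] classified the links of closed orbits of nonsingular Morse–Smale flows on $S^3$. Here there must be a single closed orbit, it is prescribed in advance, and it may be arbitrarily degenerate. The obstruction uses asymptotic cycles [16], a summation modelled on the extension of quasi-cocycles [17], and an idea suggested by the endpoint maps of quasigeodesic flows [18]. To our knowledge, neither the existence result for arbitrary curves in $\mathrm{SE}(3)$ nor the obstruction was previously known.

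Section II collects background. Section III states the problem, constructs the fields and proves the classification. Section IV gives a closed-form example on $\mathrm{SE}(3)$, and Section V concludes.

## II. Preliminaries

### A. Mathematical notation

Smooth means $C^\infty$. We write $S^1=\mathbb R/2\pi\mathbb Z$ and $\mathbb T^r=(S^1)^r$. A *curve* is a smoothly embedded oriented circle. Isotopies are ambient and need not respect the orientation of a curve. The flow of a vector field is $\varphi_t$. A trajectory *converges* to a compact set if it exists for all $t\ge0$ and eventually stays in each neighborhood of that set. The Lefschetz number of a map $R$, over $\mathbb Q$, is $\Lambda(R)$. Cutoff functions are smooth with values in $[0,1]$.

### B. Review of the distance-based field

The system in [1] is

$$\dot{\mathbf H}=\mathcal S(\boldsymbol\xi)\mathbf H,\tag{1}$$

where $\mathbf H$ lies in a connected Lie group $G$ of dimension $m$, and $\mathcal S:\mathbb R^m\to\mathfrak g$ is a linear isomorphism. A feedback $\boldsymbol\xi=\Psi(\mathbf H)$ is the same thing as a vector field on $G$, and we identify the two. The field of [1] has the form

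$$\Psi=k_N\boldsymbol\xi_N+k_T\boldsymbol\xi_T.\tag{2}$$

The normal component $\boldsymbol\xi_N$ decreases the distance to the curve, and the tangent component $\boldsymbol\xi_T$ preserves it. We keep this structure, but replace the distance by a function that is smooth and has no critical point off the curve. That function need not extend continuously to the curve.

### C. Lie groups and curves

We use the following standard facts [19], [20].

- If $K$ is a maximal compact subgroup of $G$, then $K$ is connected and there is a diffeomorphism $G\cong K\times\mathbb R^d$ taking $K$ to $K\times\{0\}$. Every circle subgroup is conjugate into $K$.
- The fundamental group of a maximal torus maps onto $\pi_1(K)$. Hence, if $K$ is nontrivial, every loop is homotopic to $k$ turns around a circle subgroup of $K$, for some $k\ge0$.
- In dimension at least four, homotopic curves are isotopic. In a connected 3-manifold, any two curves bounding embedded discs are isotopic.

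Call a Morse function *admissible* if it is proper, is bounded below, and has finitely many critical points, exactly one of which is a local minimum. Every closed connected manifold has such a function. Adding $|y|^2$ gives one on its product with $\mathbb R^d$.

### D. Flows with a compact attracting set

In this subsection $X$ is a manifold, possibly with boundary. We assume that $\varphi_t$, $t\ge0$, is a continuous semiflow with continuous velocity field $\Psi$, and that every trajectory converges to a compact invariant set $A$.

**Lemma II.1.** *Every compact set lies in a compact forward-invariant set $Q$. Suppose $\alpha:X\to\mathbb R$ is continuous and has positive integral against every invariant probability measure on $A$. Then, for any such $Q$, there are $a,c>0$ with*

$$\int_0^t\alpha(\varphi_sx)\,ds\ge ct-a\qquad(x\in Q,\ t\ge0).$$

*Proof.* Let $U$ be a relatively compact open set containing $A$ and the given compact set. By compactness, there is $\tau$ such that every trajectory from $\overline U$ lies in $U$ at some time in $[1,\tau]$. Then $Q=\varphi_{[0,\tau]}(\overline U)$ is compact and forward invariant.

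Every invariant probability measure on $Q$ is carried by $A$. Suppose that for each integer $n\ge1$ some orbit segment in $Q$ of duration $n$ had nonpositive $\alpha$-integral. A weak limit of the time averages on these segments would be an invariant measure with nonpositive $\alpha$-integral. So, for some $n$, the integral over $[0,n]$ has a positive minimum on $Q$. Dividing $[0,t]$ into intervals of length $n$ gives the estimate. ∎

We need the Lefschetz theorem for maps of compact attraction [21], in the following form. *Let $R$ be a continuous self-map of a manifold, possibly with boundary, whose rational homology is finite-dimensional. If some compact set meets the closure of every $R$-orbit and $\Lambda(R)\ne0$, then $R$ has a fixed point.*

**Lemma II.2.** *Let $\pi:X\to\mathbb R/\mathbb Z$ be smooth, and suppose $d\pi(\Psi)$ has positive integral against every invariant probability measure on $A$. Suppose that*

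$$\widehat X=\{(x,r)\in X\times\mathbb R:\pi(x)=r\bmod1\}$$

*has finite-dimensional rational homology, and put $\Delta(x,r)=(x,r-1)$. If $j\ge1$ and $\Lambda(\Delta^j)\ne0$, then some closed trajectory, possibly traversed several times, has degree $j$ under $\pi$.*

*Proof.* Lift the semiflow to $\widehat X$ and set

$$\rho(z)=-\log\int_0^\infty e^{-r(\varphi_tz)}\,dt.$$

By Lemma II.1, $\rho$ is finite and continuous. It increases strictly to infinity along trajectories, and $\rho\circ\Delta=\rho-1$. The first time $\tau(z)\ge0$ at which $\rho\ge j$ is therefore continuous.

The map $R(z)=\Delta^j\varphi_{\tau(z)}z$ is homotopic to $\Delta^j$ and satisfies $\rho\circ R=\max(\rho-j,0)$. Each $R$-orbit reaches $\{\rho=0\}$ and then approaches the compact part of that level lying over $A$. Hence $R$ has a fixed point. It lies in $\{\rho=0\}$ and gives the required trajectory. ∎

## III. Global Vector Fields in Lie Groups

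The problem is that of [1] with an empty exceptional set.

**Problem III.1.** Given a curve $\mathcal C\subset G$, find a $C^1$ feedback $\Psi$ for (1) with the following properties.

1. **Convergence:** every trajectory converges to $\mathcal C$.
2. **Traversal:** $\mathcal C$ is a periodic orbit, traversed in its given direction.

We call a solution a *global guiding field*, and use the same term on any manifold. Such a field has no zeros. Its existence is invariant under diffeomorphisms. Since forward trajectories are relatively compact, multiplying a solution by a smooth positive function gives another solution. A smooth solution can therefore be normalized to $\|\Psi\|\equiv1$.

### A. Round potentials

**Definition III.1 (Round potential).** Let $M$ be a connected manifold of dimension $m\ge2$. A *round potential* is a smooth proper function $F:M\to\mathbb R$, bounded below, together with a **connected** open set $W$ carrying a smooth free circle action, such that:

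1. $F$ is invariant on $W$ and has no critical point outside $W$;
2. the induced function on $W/S^1$ is Morse and has finitely many critical points, exactly one of which is a local minimum.

All orbits in $W$ are isotopic. We call them the orbits of the potential.

A finite subset of a connected manifold lies in an open ball, over which any circle bundle is trivial. After shrinking $W$, we may thus assume

$$W=S^1\times\mathbb R^{m-1},\qquad F(\theta,x)=f(x).\tag{3}$$

For example, if $M\to B$ is a principal circle bundle, the pullback of an admissible function is a round potential whose orbits are the fibers.

### B. Normal and tangent components

**Proposition III.2.** *If $\mathcal C$ is isotopic to the orbits of a round potential, then it has a smooth global guiding field.*

*Proof.* Choose the coordinates in (3) so that all critical points of $f$ lie on the segment $I=[-1,1]\times\{0\}$. Let $\lambda$ be smooth on $[0,\infty)$, with $\lambda(0)=1$, $\lambda'>0$, and $\lambda(r)=r$ for $r\ge2$. For $r>0$ and a unit vector $\omega$, put

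$$\kappa(r\omega)=(\lambda(r)\omega_1,\ r\omega_2,\dots,r\omega_{m-1}).$$

This sends concentric spheres to nested ellipsoids and is a diffeomorphism from $\mathbb R^{m-1}\setminus\{0\}$ onto $\mathbb R^{m-1}\setminus I$. Keeping $\theta$ fixed and extending by the identity gives a diffeomorphism

$$\kappa:M\setminus\mathcal C_0\to M\setminus(S^1\times I),\qquad\mathcal C_0=S^1\times\{0\}.$$

The function $V=F\circ\kappa$ has no critical point.

Take a Riemannian metric that is the standard product metric on $S^1\times\{|x|\le3\}$, and define

$$\boldsymbol\xi_N=-\kappa^*(\operatorname{grad}F),\qquad\boldsymbol\xi_T=\pm\partial_\theta.$$

Let $k_T(x)$ be a cutoff supported in $|x|<3$ and equal to one on $|x|\le2$. Let $k_N$ be positive and smooth off $\mathcal C_0$, independent of $\theta$, equal to one outside $S^1\times\{|x|\le2\}$, and such that $k_N\boldsymbol\xi_N$ extends smoothly by zero to $\mathcal C_0$. To obtain it near $x=0$, take a partition of unity $\{\zeta_i\}$ on dyadic shells and put $k_N=\sum\epsilon_i\zeta_i$, where $\epsilon_i>0$ and $\epsilon_i\|\zeta_i\boldsymbol\xi_N\|_{C^i}\le2^{-i}$.

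The field (2) is smooth and has $\mathcal C_0$ as a periodic orbit. Since $dV(\boldsymbol\xi_T)=0$,

$$\dot V=-k_N\,\|\operatorname{grad}F\|^2\circ\kappa<0\quad\text{on }M\setminus\mathcal C_0.\tag{4}$$

For large $c$, the compact set $\{F\le c\}$ is forward invariant, and the field points strictly inward along its boundary. Thus forward trajectories are relatively compact. If one had an $\omega$-limit point outside $\mathcal C_0$, then $V$ would be constant along the orbit of that point, contrary to (4). Finally, move $\mathcal C_0$ to $\mathcal C$ by an isotopy and choose the sign of $\boldsymbol\xi_T$. ∎

**Proposition III.3.** *If moreover $m\ge4$, there is a smooth nowhere-vanishing field for which $\mathcal C$ is an exponentially orbitally stable periodic orbit whose basin has full measure. Every other trajectory converges to a second periodic orbit $\mathcal C'$, which can be chosen arbitrarily $C^1$-close to $\mathcal C$.*

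*Proof.* Repeat the construction, but place the minimum $x_0$ of $f$ in $\{|x|<2\}\setminus I$ and all other critical points on $I$. Now (4) holds off $\mathcal C_0$ and $\mathcal C_1=S^1\times\{\kappa^{-1}x_0\}$. As $\omega$-limit sets are connected, each trajectory converges to one of these orbits. The Hessian at $x_0$ is positive definite, so $\mathcal C_1$ is exponentially orbitally stable.

Consider a trajectory outside $\mathcal C_0$ that converges to $\mathcal C_0$. Eventually, $\kappa(x(t))$ is a reparametrized trajectory of $-\operatorname{grad}f$ approaching $I$. That gradient trajectory either meets $I$ in finite time or converges to a critical point other than $x_0$. The points of $\mathbb R^{m-1}$ with either property lie in countably many smooth images of manifolds of dimension at most $\max(2,m-2)<m-1$. They form a null set. Taking the product with $S^1$ and then preimages under $\varphi_n$, $n\in\mathbb N$, shows that $\mathcal C_0$ attracts a null set.

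Move $\mathcal C_1$ to $\mathcal C$. Then bring $\mathcal C_0$ as close as desired by a compactly supported diffeomorphism in $x$ that fixes $\mathcal C_1$. ∎

### C. Contractible curves

We next exchange critical circles that run along the fibers of a bundle for circles that bound discs. The basic step takes place in a solid torus. Put $J=[-2\pi/3,5\pi/3]$ and $g(u,w)=|w|^2-\cos u$, for $w\in\mathbb R^2$.

**Lemma III.4.** *For some $r_0>0$, the box $Z=J\times\{|w|\le r_0\}$ has the following properties.*

1. *There is an embedding $\iota:Z\to S^1\times\mathbb R^2$ that pulls $|x|^2-\cos\theta$ back to $g$. It is the natural projection for $u\le\pi$, and the remaining part of its image over angles near $-2\pi/3$ lies in $\{x_1>0\}$.*
2. *There is a smooth function $g_1$ on $Z$, invariant under rotations of $w$ and equal to $g$ near $\partial Z$, with $\partial_ug_1<0$ on $\{w=0\}$. Its critical set consists of two nondegenerate circles, of indices zero and one.*

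*Proof.* **Statement 1.** Let $\zeta$ be a cutoff supported in $(\pi,2\pi)$ and equal to one near $[4\pi/3,5\pi/3]$. The vector field

$$\zeta(u)\Bigl(\partial_{w_1}-\frac{2w_1}{\sin u}\,\partial_u\Bigr)$$

preserves $g$. Let $\iota$ be its flow for a short time $\tau>0$, followed by reduction of $u$ modulo $2\pi$. This is a local diffeomorphism. If two distinct points of $J\times\{0\}$ have images with the same angle, one image has $x_1=0$ and the other has $x_1=\tau$. So $\iota$ is injective on $J\times\{0\}$, and a small $r_0<\tau$ gives the claim.

**Statement 2.** Put $a_0(u)=-\cos u$. It has values $1/2$ and $-1/2$ at the ends of $J$, and negative derivative at both. Since $\pi/8<1/2$, there is a smooth $a_1$ with $a_1'<0$ that equals $a_0$ near the ends and equals $(\pi/2-u)/4$ on $[0,\pi]$. Write $a_t=(1-t)a_0+ta_1$.

Choose a smooth $\chi$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$, with $\chi'<0$ on $(0,1)$ and $\chi(\sigma)=e^{-1/(1-\sigma)}$ just below $1$. For $0<\eta<r_0^2$, define

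$$g_1=a_{\chi(s/\eta)}(u)+s,\qquad s=|w|^2.$$

Only the assertion about critical points needs proof. Put $\sigma=s/\eta$ and $t=\chi(\sigma)$. Off the axis, the critical equations are

$$a_t'(u)=0,\qquad|\chi'(\sigma)|\,(a_1-a_0)(u)=\eta.$$

The second gives $0<t<1$. The first then gives $u\in(0,\pi)$, and the second restricts this to $(0,\pi/2)$. Hence

$$t<\frac45,\qquad u=u(t)=\arcsin\frac{t}{4(1-t)},\qquad\partial_u^2g_1=(1-t)\cos u>0.$$

After substituting $u(t)$, the derivative of $g_1$ in $s$ is $1-p(\sigma)/\eta$, where

$$p(\sigma)=|\chi'(\sigma)|\,(a_1-a_0)\bigl(u(\chi(\sigma))\bigr),\qquad\chi^{-1}(4/5)<\sigma<1.$$

The function $p$ is positive, is independent of $\eta$, and tends to zero at both ends. Near the left end $p'>0$, because $u'(t)\to\infty$. Near the right end $p'<0$, because $\chi''/\chi'\to-\infty$. For small $\eta$, the equation $p=\eta$ therefore has exactly two solutions, at which $p'$ is positive and negative respectively. They give circles of indices one and zero. ∎

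**Proposition III.5.** *Let $M\to B$ be a principal circle bundle over a connected manifold with an admissible function. Suppose $\dim B\ge3$, or $B=\mathbb R^2$, or $B=S^2$. Then $M$ has a round potential whose orbits bound embedded discs.*

*Proof.* Let $m=\dim M$ and let $f$ be admissible on $B$. If $m=3$, choose $f$ without saddles, so that it has at most two critical points. In all cases the Hessian at each critical point is definite on some plane. Thus there are disjoint Morse charts in which

$$f=c_i+\sigma_i|x|^2+q_i(y),\qquad x\in\mathbb R^2,\quad y\in\mathbb R^{m-3},\quad\sigma_i=\pm1,$$

with $q_i$ a nondegenerate quadratic form. Trivialize the bundle over these charts, with fiber coordinate $\theta$.

**Exchanging the circles.** Choose cutoffs $\zeta_i$ supported in the charts and equal to one near $\{|x|,|y|\le\gamma\}$, for a small fixed $\gamma$. For small $\epsilon>0$, the function

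$$F_0=f-\epsilon\sum_i\sigma_i\zeta_i\cos\theta$$

is critical only at the points $x=y=0$, $\theta\in\{0,\pi\}$, of these charts.

Embed a box $Z_i=Z\times\{|y|\le\gamma\}$ over the $i$th chart, using $\iota$ followed by $x\mapsto\sqrt\epsilon\,x$. The boxes contain all critical points, and on $Z_i$ we have $F_0=c_i+\epsilon\sigma_ig+q_i$. Replace $F_0$ there by

$$F=c_i+\epsilon\sigma_i\bigl(g+\zeta(y)(g_1-g)\bigr)+q_i(y),$$

where $\zeta$ is a fixed cutoff supported in $|y|<\gamma$ and equal to one near zero. For small $\epsilon$, the $y$-derivative vanishes only at $y=0$. By Lemma III.4, the critical set of $F$ consists of nondegenerate free orbits of the rotations of $w$. Exactly one is a local minimum, namely the circle of index zero in the box over the minimum of $f$.

**Connecting the boxes.** Join consecutive boxes by disjoint embedded arcs. Each arc begins and ends by prolonging a center line $\{w=y=0\}$ and otherwise avoids the boxes. Then $dF\ne0$ at all points of the arcs.

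If $m\ge4$, choose the arcs so that the restriction of $F$ to each has finitely many critical points. If $m=3$, an arc is needed only for $B=S^2$, and we choose it so that this restriction has none. To do so, leave the lower box at $u=-2\pi/3$ and turn in the direction of negative $x_1$. Along this route $F$ increases, and Lemma III.4 shows that it avoids the box. Use the same route, reversed, to enter the upper box. The intervening levels of $F$ form a product of a torus and an interval, so the two routes can be joined with $F$ increasing.

Each arc lies in a codimension-two submanifold $\Sigma$ that agrees with $\{w=0\}$ near its ends and on which $F$ has no critical point. For $m=3$, take the arc itself, slightly prolonged. For $m\ge4$, thicken it in $m-3$ normal directions, chosen not to lie entirely in $\ker dF$ at the finitely many critical points of the restriction.

Take a metric that is Euclidean in the box coordinates near the ends. For $p\in\Sigma$, let $\nu_p$ be the orthogonal complement of $T_p\Sigma\cap\ker dF_p$ in $\ker dF_p$. This plane is transverse to $\Sigma$. Exponentiating $\nu_p$ within the level set of $F$ through $p$ gives a tubular neighborhood along the arc, and $F$ is constant on its fibers. Rotating these fibers defines a circle action that preserves $F$.

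Near the ends, the rotations of $w$ are isometries that preserve $F$ and fix $\Sigma$. They commute with these exponential maps, so they agree with the new action up to direction. Choose the directions successively along the chain of boxes. We obtain an $F$-preserving circle action on a connected invariant neighborhood of the boxes and arcs. It is free outside a fixed submanifold of codimension two. Removing that submanifold gives the connected set $W$. Small orbits bound normal discs, so all orbits bound discs. ∎

### D. Multiples of a fiber

**Lemma III.6.** *Let $M\to M'$ be a principal circle bundle. If $M'$ has a round potential with contractible orbits, then for every integer $k$, $M$ has a round potential whose orbits are homotopic to $k$ times the fiber.*

*Proof.* Put the potential $F'$ on $M'$ in the form (3). The bundle is trivial over this set, whose preimage has coordinates $(\vartheta,\theta,x)$. A lifted $\theta$-circle is homotopic in $M$ to a multiple of the fiber. By changing the trivialization, we may assume it is contractible.

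Let $\zeta(x)$ be a compactly supported cutoff equal to one near the critical points, and put

$$F=F'-\epsilon\zeta(x)\cos(\vartheta-k\theta).$$

This is invariant under the free action $(\vartheta,\theta)\mapsto(\vartheta+kt,\theta+t)$, whose orbits have the required class. For small $\epsilon>0$, each critical torus of the pullback of $F'$ is replaced by two nondegenerate circles, and no other critical points appear. Exactly one of these circles is a local minimum. ∎

### E. The obstruction in dimension three

We will construct a function on the universal cover of the exterior of $\mathcal C$ that grows along trajectories near every lift of $\mathcal C$, except for selected lifts. The next lemma supplies the pieces. Norms on covering spaces are taken in lifted metrics.

**Lemma III.7.** *Let $Y$ be a compact orientable 3-manifold with nonempty boundary consisting of tori. Suppose its interior is hyperbolic of finite volume, or it is Seifert fibered, with oriented fibers, over a hyperbolic orbifold. Fix a finite list of closed one-forms on disjoint collars of its boundary tori.*

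*To each boundary plane $P$ of the universal cover $\widetilde Y$, assign the lift $\ell_P$ of a form from the list. In the Seifert case, assume that all assigned forms have the same period on the regular fiber. Then there is a smooth closed one-form on $\widetilde Y$ equal to $\ell_P$ on a fixed smaller collar of each $P$. Its norm has a bound depending only on $Y$, the collars and the list.*

*Proof.* Let $\lambda_P$ be a primitive of $\ell_P$. It suffices to find a smooth $b$ with bounded differential such that $b-\lambda_P$ has uniformly bounded oscillation on $P$. Indeed, $b-\lambda_P-c_P$ is then uniformly bounded on the collar for a suitable constant $c_P$, and we subtract a cutoff multiple of it from $b$.

We solve this problem on the complement, in hyperbolic space $\mathbb H^n$, of open horoballs at mutual distance at least one. The functions $\lambda_P$ on the boundary horospheres have uniformly bounded differentials. In upper half-space coordinates with $P$ at height one, let $\pi_P$ be vertical projection to $P$, with its Euclidean metric. Three facts can be read off in these coordinates:

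- (a) Outside the horoball, $\|d\pi_P\|=e^{-\operatorname{dist}(\cdot,P)}$.
- (b) A geodesic segment that misses the open horoball has projection of diameter at most $2$.
- (c) Another horosphere $P'$ of the family has projection of diameter $e^{-\operatorname{dist}(P,P')}$.

Fix a point $o$ outside the horoballs, and a cutoff $\zeta$ equal to zero on $[0,3]$ and one on $[4,\infty)$. Define $b=\sum_Pb_P$, where

$$b_P(x)=\zeta(|\pi_Px-\pi_Po|)\bigl(\lambda_P(\pi_Px)-\lambda_P(\pi_Po)\bigr).$$

Each $b_P$ is a uniformly Lipschitz function of $\pi_Px$. By (b), it vanishes near $x$ unless the segment $[o,x]$ enters the horoball of $P$. The sum is thus locally finite.

For each horoball entered, let $p_P$ be the point where $[o,x]$ leaves it. These points are at least one apart along the segment, and (b) gives $\operatorname{dist}(p_P,x)\le\operatorname{dist}(x,P)+2$. By (a), $\|db(x)\|$ is bounded by a geometric series.

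On $P$, the function $b_P-\lambda_P$ has bounded oscillation. By (c), each other $b_{P'}$ has oscillation $O(e^{-\operatorname{dist}(P,P')})$ there. Suppose $x\in P$ and $b_{P'}(x)\ne0$. By convexity of horoballs, $[o,x]$ leaves $P'$ before it first meets $P$, at a point $x_1$. By (b) and (c), the points $p_{P'}$ and $x_1$ lie within distance $3$ of the respective ends of the common perpendicular. Hence

$$\operatorname{dist}(p_{P'},x_1)\le\operatorname{dist}(P,P')+6.$$

The sum of $e^{-\operatorname{dist}(P,P')}$ over all such $P'$ is again bounded by a geometric series. Applying this at any two points of $P$ bounds the oscillation of $b-\lambda_P$.

For $n=3$, this proves the hyperbolic case. In the Seifert case, $Y$ fibers over the circle transversely to its Seifert fibers [22], so it has a closed one-form with period one on the regular fiber. Subtracting a multiple of it, we may assume that the common period is zero. Each assigned form is then cohomologous on its torus to a pullback from a boundary circle of the base. Apply the construction with $n=2$ to the universal cover of the base orbifold, and pull back. ∎

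**Proposition III.8.** *Let $M$ be $S^3$, $\mathbb{RP}^3$ or $S^1\times\mathbb R^2$, and suppose $\mathcal C$ has a global guiding field. Then $\mathcal C$ bounds an embedded disc, or is isotopic to a projective line in $\mathbb{RP}^3$ or to $S^1\times\{0\}$ in $S^1\times\mathbb R^2$.*

*Proof.* These manifolds are irreducible, their embedded tori separate, and they contain no Klein bottle (for $\mathbb{RP}^3$, see [23]).

**Step 1: Blowing up the curve.** Polar coordinates in the normal directions replace $\mathcal C$ by a boundary torus $T$. Call the resulting manifold $X$. It is the compact exterior $E$ of $\mathcal C$, except that for $S^1\times\mathbb R^2$ it is $E$ with an outer boundary torus removed.

Since $\Psi$ is $C^1$ and tangent to $\mathcal C$, the field and its semiflow extend continuously to $X$. Every trajectory converges to $T$. The flow on $T$ is the suspension of the circle homeomorphism induced by the linearized return map. The existence of its rotation number gives a nonzero $h\in H_1(T;\mathbb R)$ such that

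$$\int\ell(\Psi)\,d\mu=\ell(h)\tag{5}$$

for every closed one-form $\ell$ and every invariant probability measure $\mu$ on $T$.

**Step 2: Decomposing the exterior.** Suppose $T$ is compressible in $E$. Compression gives a sphere, which bounds a ball in $M$. If this ball contains $\mathcal C$, then $\mathcal C$ is unknotted in it and bounds a disc. Otherwise $E$ is a solid torus, so $\mathcal C$ is a core of a genus-one Heegaard splitting of $S^3$ or $\mathbb{RP}^3$. Such splittings are standard up to isotopy [24], and the conclusion follows. It also follows if $E\cong T\times[0,1]$, since $\mathcal C$ is then a core of $S^1\times\mathbb R^2$.

Assume from now on that $T$ is incompressible and $E$ is not this product. We derive a contradiction.

If $E$ is irreducible, put $E_0=E$. Otherwise, an essential sphere bounds a ball of $M$ containing $\mathcal C$. In that case $\pi_1(M)\ne1$, and $E$ is the connected sum of a nontrivial knot exterior $E_0\subset S^3$ with $M$, compactified as above.

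The JSJ decomposition and Thurston's hyperbolization theorem [22] cut $E_0$ along incompressible tori into finite-volume hyperbolic pieces and Seifert pieces. Adjacent Seifert pieces have nonparallel fibers. No piece is a solid torus or a thickened torus, and none contains a Klein bottle. So every Seifert piece has an orientable hyperbolic base, and its fibers can be oriented. Thus Lemma III.7 applies to all pieces. Since tori separate, no piece is adjacent to itself.

Let $Y$ be the piece containing $T$. We distinguish two cases:

- **Case A:** $Y$ is Seifert and $h$ is a real multiple of its fiber class.
- **Case B:** all other possibilities.

Choose a closed one-form $\ell$ on a collar of $T$ with $\ell(h)>0$. In Case B with $Y$ Seifert, require also that $\ell$ have period zero on the fiber.

Call the lifts of $T$ to the universal cover $\widetilde E$ the *$T$-planes*, and partition them into *clusters*. In Case A, a cluster consists of all $T$-planes in one lift of $Y$. In Case B, it is a single $T$-plane. If $E$ is reducible, this is done in each of the punctured copies of $\widetilde E_0$ contained in $\widetilde E$.

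**Step 3: A function for each cluster.** We claim that, for every cluster $\mathcal A$, there is a smooth $b:\widetilde E\to\mathbb R$ with bounded differential such that

$$b=0\ \text{ on the collars of }\mathcal A,\qquad db=\ell\ \text{ on the collars of all other }T\text{-planes}.\tag{6}$$

First work on $\widetilde E_0$, allowing $\mathcal A$ to be empty. Assign the zero form to the planes of $\mathcal A$, and $\ell$ to the other $T$-planes. Give each lifted Seifert piece a number: the fiber period of $\ell$ if it is a lift of $Y$ with no plane in $\mathcal A$, and zero otherwise.

To each remaining boundary or cutting plane, assign a closed form whose fiber period in each adjacent Seifert piece is that piece's number. This is possible because adjacent fibers are nonparallel. Finitely many forms suffice, and we use zero whenever all prescribed periods vanish.

Lemma III.7 extends these forms over the pieces with a uniform bound. In Case A, all planes of the piece containing $\mathcal A$ carry the zero form, and there we extend by zero. Using two-sided collars of the cutting tori, the extensions fit together to a bounded smooth closed form $\beta_{\mathcal A}$.

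If $E$ is reducible, use a smooth map $E\to E_0$ that collapses a neighborhood of the other summand to an interior point of a piece and is the identity near all the tori. Pull back $\beta_{\mathcal A}$ on the copy of $\widetilde E_0$ containing $\mathcal A$, pull back $\beta_\varnothing$ on the other copies, and extend by zero. In either situation, a suitably normalized primitive satisfies (6).

**Step 4: There is only one cluster.** Every trajectory in $\widetilde X$ eventually stays in the collar of exactly one $T$-plane. Let $B_{\mathcal A}$ be the set of initial points for which this plane belongs to $\mathcal A$. We show that $B_{\mathcal A}$ is closed.

Take $x\notin B_{\mathcal A}$, and a compact forward-invariant set $Q\subset X$ containing a neighborhood of its projection. Over $Q$ we have $|db(\Psi)|\le L$ for some $L$. Let $\zeta$ be a cutoff supported in the collar of $T$ and equal to one on $T$, and put

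$$\alpha=\zeta\,\ell(\Psi)-(1-\zeta)L.$$

Over $Q$ and outside the collars of $\mathcal A$, we have $db(\Psi)\ge\alpha$. By (5) and Lemma II.1, there are $a,c>0$ such that

$$b(\varphi_ty)-b(y)\ge ct-a\tag{7}$$

along every trajectory segment over $Q$ that avoids those collars.

The trajectory of $x$ eventually avoids them, so $b(\varphi_{t_0}x)>a$ for some $t_0$. The same inequality holds for all $y$ near $x$. By (7), the trajectory of such a $y$ cannot reach a collar of $\mathcal A$ after time $t_0$, because $b=0$ there. Hence $y\notin B_{\mathcal A}$.

The sets $B_{\mathcal A}$ thus form a countable partition of the path-connected space $\widetilde X$ into nonempty closed sets. By Sierpiński's theorem [25], a compact interval has no countable partition into two or more nonempty closed sets. So there is only one cluster.

This excludes Case B, since a lift of $Y$ contains infinitely many $T$-planes. In Case A, a cutting torus or a nontrivial connected summand would give more than one lift of $Y$. Therefore $E=Y$ is Seifert fibered, and $h$ is a multiple of the fiber class.

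**Step 5: A second closed orbit.** The base of $E$ is planar, since tori separate, and has at most two boundary circles. Being hyperbolic, it has a cone point.

Choose a fibration $\pi:E\to\mathbb R/\mathbb Z$ with connected fibers transverse to the Seifert fibers, oriented so that $d\pi(h)>0$. Its monodromy preserves orientation and has finite order $N$, the degree of a regular Seifert fiber. An exceptional fiber has degree $j$ with $0<j<N$. The $j$th power of the monodromy is not the identity and has a nonempty finite set of fixed points, each of index one. Thus $\Lambda(\Delta^j)>0$, and Lemma II.2 gives a closed trajectory of degree $j$.

By (5), the class of any closed trajectory on $T$ is a multiple of the primitive fiber class, so its degree is divisible by $N$. The trajectory just found therefore lies off $T$. It does not converge to $\mathcal C$, which is a contradiction. ∎

### F. Convergence results

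**Theorem III.9.** *Let $G$ be a connected Lie group of dimension $m$, not isomorphic to $\mathbb T^2\times\mathbb R$, $\mathbb T^3$, $\mathbb T^3\times\mathbb R$ or $\mathbb T^4$. Let $K$ be a maximal compact subgroup, and let $\mathcal C\subset G$ be a smooth simple closed curve. Then Problem III.1 has a solution if and only if the applicable condition below holds.*

- *(i) $m\le2$: the curve is not contractible in $G$.*
- *(ii) $m=3$: $K$ is nontrivial, and the curve bounds an embedded disc or is isotopic to a circle subgroup.*
- *(iii) $m\ge4$: $K$ is nontrivial and, if $K$ is a circle, the class of the curve in $\pi_1(G)=\mathbb Z$ is $0$ or $\pm1$.*

*Whenever a solution exists, there is a smooth one with $\|\Psi\|\equiv1$.*

*Proof.* Identify $G$ with $K\times\mathbb R^d$. If $K$ is a torus and $d\le1$, then $K$ acts trivially on its Lie algebra and on an invariant complement, so $G$ is abelian. The excluded groups are therefore exactly those with $m\in\{3,4\}$, $K$ a torus and $d\le1$.

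**Necessity.** Suppose $K$ is trivial, so $G\cong\mathbb R^m$. For $t>0$ smaller than the period of $\mathcal C$, the Lefschetz theorem gives a fixed point of $\varphi_t$. It lies off $\mathcal C$, contradicting convergence.

Suppose $K$ is a circle and the class of $\mathcal C$ is $k$, with $|k|\ge2$. Apply Lemma II.2 to the projection onto $K$, oriented so that $k>0$. The cyclic cover is contractible, so there is a closed trajectory of degree one. It cannot lie on $\mathcal C$.

If $m=2$, a contractible periodic orbit bounds a disc, which contains a zero of the field. If $m=1$, then $\mathcal C=G$ is a circle and both directions of the theorem are immediate.

If $m=3$ and $K$ is nontrivial, then $K$ is $S^1$, $\mathrm{SU}(2)$ or $\mathrm{SO}(3)$, and Proposition III.8 gives (ii).

**Sufficiency.** By Proposition III.2, we need only a round potential with the right orbits. For a circle subgroup $S\subset K$, consider the principal bundle

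$$K\times\mathbb R^d\longrightarrow B=(K/S)\times\mathbb R^d.$$

Pulling back an admissible function handles all curves isotopic to $S$. This settles $m=2$, since a noncontractible simple closed curve in a cylinder or torus is isotopic to a circle subgroup. For $m=3$, the base is $\mathbb R^2$ or $S^2$, and Proposition III.5 handles the curves that bound discs.

For $m\ge4$, only the homotopy class matters. Write it as $k[S]$ with $k\ge0$. The case $k=1$ is done, and Proposition III.5 gives $k=0$. If $K$ has rank one, these cases cover every class allowed by (iii).

If $K$ has higher rank, include $S$ in a two-dimensional torus $S'\subset K$. Then $B$ is a principal circle bundle over

$$B'=(K/S')\times\mathbb R^d.$$

For $m\ge5$, we have $\dim B'\ge3$. For $m=4$, either $K=\mathbb T^2$ and $B'=\mathbb R^2$, or $K$ is nonabelian of dimension four and $B'=S^2$. In each case, Proposition III.5 gives $B$ a round potential with contractible orbits. Lemma III.6 then gives $G$ one with orbits in the class $k[S]$. ∎

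The fields just constructed need not be Lyapunov stable: a trajectory starting close to $\mathcal C$ may make a long excursion before converging. By [9], this is unavoidable unless $G$ has the homotopy type of a circle. Allowing one nearby orbit restores stability.

**Theorem III.10.** *Let $G$ and $\mathcal C$ be as in Theorem III.9, with $m\ge4$, and assume (iii). Then there is a smooth feedback with $\|\Psi\|\equiv1$ such that:*

- *(i) $\mathcal C$ is an exponentially orbitally stable periodic orbit, traversed in its given direction;*
- *(ii) its basin is open and has full measure;*
- *(iii) every other trajectory converges to a single periodic orbit $\mathcal C'$, which can be chosen arbitrarily $C^1$-close to $\mathcal C$.*

*Proof.* Apply Proposition III.3 to the round potential obtained in the preceding proof, and normalize the field. ∎

Even without Lyapunov stability, small disturbances cannot hold the state away from the curve.

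**Corollary III.11.** *Let $\Psi$ be a field constructed in the proof of Theorem III.9, and fix a Riemannian distance on $G$. For every compact set of initial states and every $\delta>0$, there is $\eta>0$ with the following property. Whenever $\boldsymbol\xi=\Psi(\mathbf H)+\mathbf d(t)$, with $\mathbf d$ measurable and $\|\mathbf d\|_\infty\le\eta$,*

$$\limsup_{t\to\infty}\frac1t\int_0^t\operatorname{dist}(\mathbf H(s),\mathcal C)\,ds\le\delta.$$

*Proof.* By the proof of Proposition III.2, the initial states lie in a compact set $Q$ along whose boundary, if any, $\Psi$ points strictly inward. This set remains forward invariant under small disturbances. Lemma II.1, with $\alpha=\delta/2-\operatorname{dist}(\cdot,\mathcal C)$, gives $\tau>0$ such that every undisturbed segment in $Q$ of duration $\tau$ has mean distance at most $\delta/2$. By Grönwall's inequality, for small $\eta$ every disturbed segment of that duration has mean distance at most $\delta$. Summing over consecutive segments proves the claim. ∎

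## IV. Particular Case of $\mathrm{SE}(3)$

For $\mathrm{SE}(3)$ we have $m=6$ and $K=\mathrm{SO}(3)$, so Theorems III.9 and III.10 apply to every smooth simple closed curve. For one family of curves, a global guiding field can be written in closed form.

Let the target pose be $(\mathbf R_z(\theta),\mathbf p_d(\theta))$, where $\mathbf R_z(\theta)$ is the rotation about $\mathbf e_3$ and $\mathbf p_d:S^1\to\mathbb R^3$ is any smooth map. The position path may cross itself. Choose a smooth $\mathbf P:\mathrm{SO}(3)\to\mathbb R^3$ with $\mathbf P(\mathbf R_z(\theta))=\mathbf p_d(\theta)$. If $\mathbf p_d$ is a trigonometric polynomial, it is enough to substitute $R_{11}$ and $R_{21}$ for $\cos\theta$ and $\sin\theta$.

At the pose $(\mathbf R,\mathbf p)$, put $\mathbf n=\mathbf R\mathbf e_3$ and command

$$\boldsymbol\omega=\mathbf n+\mathbf n\times\bigl((1-n_3)\mathbf e_1+n_1\mathbf e_3\bigr),\qquad\dot{\mathbf p}=d\mathbf P_{\mathbf R}(\widehat{\boldsymbol\omega}\mathbf R)-\bigl(\mathbf p-\mathbf P(\mathbf R)\bigr).$$

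Here $\widehat{\boldsymbol\omega}$ is the cross-product matrix and $\dot{\mathbf R}=\widehat{\boldsymbol\omega}\mathbf R$. The twist in (1) is $(\dot{\mathbf p}-\boldsymbol\omega\times\mathbf p,\ \boldsymbol\omega)$. It never vanishes, since $\|\boldsymbol\omega\|\ge1$.

The axis $\mathbf n$ satisfies

$$\dot{\mathbf n}=(1-n_3)\mathbf e_1+n_1(\mathbf e_3-\mathbf n).$$

The point $\mathbf e_3$ is fixed. Elsewhere, the stereographic coordinate $\mathbf z=(n_1,n_2)/(1-n_3)$ obeys $\dot{\mathbf z}=(1,0)$. Thus $\|\mathbf n-\mathbf e_3\|=O(1/t)$ along each trajectory, while $\mathbf p-\mathbf P(\mathbf R)$ decays like $e^{-t}$. Every pose converges to the curve, and on the curve $\dot\theta=1$.

## V. Conclusion

For fully actuated motion on $\mathrm{SE}(3)$, convergence from every state to a smooth simple closed curve requires no virtual coordinate, switching or escape maneuver. Theorem III.9 identifies all curves with this property in all but four connected Lie groups. In dimension at least four, the obstructions occur only when the maximal compact subgroup is trivial or a circle. In dimension three, knotting is a further obstruction.

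The classification on $\mathbb T^2\times\mathbb R$, $\mathbb T^3$, $\mathbb T^3\times\mathbb R$ and $\mathbb T^4$ remains incomplete, because Proposition III.5 does not treat saddles on a two-dimensional base. The general construction is also an existence proof and gives no global convergence rate. Efficient formulas for arbitrary curves, and versions for underactuated systems, are left for future work.
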